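# Exact recovery of communities and optimal estimation in social networks with influencers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SONIC model of Chen, Härdle and Klochkov, a partially observed vector autoregression on $N$ nodes has $K$ hidden communities, each driven by at most $s$ influencers. Let $m$ be the effective number of observations. The known consistency theorem gives the existence of a good local optimum, with error $K\sqrt{s\log N/m}$, when $m\gtrsim(sN/K+K^4s^2)\log N$. We construct an estimator that recovers the communities exactly and has error $\sqrt{Ks\log(eN/s)/m}$ as soon as $m\gtrsim(N/K)\log N+s\log(eN/s)$. Both the rate and the sample size are optimal up to constants. We also attain this rate in polynomial time and prove a lower bound for low-degree polynomials. Outside one explicit window of $K$, the sample size of our algorithms matches the lower bounds up to logarithms.

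*JEL codes:* C13, C32, C38

## 1 Introduction

The activity of $N$ users of a social network at times $t=1,\dots,T$ is commonly described by the vector autoregression
$$Y_t=\Theta^*Y_{t-1}+W_t.\tag{1.1}$$
The matrix $\Theta^*$ has $N^2$ entries, while $T$ is moderate and user $i$ is observed only with some probability $p_i\ge p_{\min}$. Estimation therefore has to rely on structure.

Zhu et al. (2017) take the network as known, and Zhu, Xu and Fan (2022) add latent groups. Andreou, Baek and Pipiras (2027) recover groups and an unknown sparse network by mixed integer programming, from complete data with i.i.d. Gaussian errors. Martin et al. (2026) recover the blocks of a stochastic block model from the sample covariance. Missing observations are treated by Jalali and Willett (2018) and Dalle and De Castro (2021) for sparse $\Theta^*$, and by Ruwanpathirana, Tyagi and Wang (2026) for $\Theta^*$ in a known convex set.

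The SONIC model of Chen, Härdle and Klochkov (2022), cited below as CHK, combines groups, sparsity and missing data. The rows of $\Theta^*$ are $s$-sparse and coincide within each of $K$ unknown communities. Write $m=Tp_{\min}^2$ and let $n^*$ be the size of the largest community. The main theorem of CHK (their Theorem 3.7) requires
$$m\gtrsim(sn^*+K^4s^2)\log N.\tag{1.2}$$
It shows that a penalized criterion has a local optimum with Frobenius error of order $K\sqrt{s\log N/m}$. We know of no stronger guarantee for this model. It leaves the following problems.

- No procedure is shown to find that local optimum, and the communities are not shown to be recovered exactly.
- The error is $\sqrt K$ times larger than with known communities.
- Condition (1.2) forces $m\gtrsim N^{4/5}s^{6/5}\log N$, and no lower bound is available for comparison.
- The proof needs balanced communities, a lower bound on the nonzero coefficients and the irrepresentable condition.

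Our main result, Theorem 2.2, addresses all four. The communities are recovered exactly once
$$m\gtrsim n^*\log N+s\log(eN/s),\tag{1.3}$$
without any of the three conditions in the last item. Under a restricted eigenvalue condition the error is $\sqrt{Ks\log(eN/s)/m}$. Theorem 3.1 shows that this rate and both terms of (1.3) are optimal. Under the hypotheses of CHK, a polynomial-time version recovers the communities and the influencers and removes the factor $\sqrt K$. Theorem 3.2 gives evidence that polynomial time cannot always reach (1.3).

We cluster the columns of the lag-one covariance matrix. This connects the problem to sparse Gaussian mixtures, where computational thresholds of a similar form are known (Löffler, Wein and Bandeira, 2020; Even, Giraud and Verzelen, 2025); see Even (2026) for mixtures with missing data. Those results do not apply here. Our noise is non-Gaussian and dependent across columns, the centres need not be sparse, and each community has its own influencers.

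Section 2 contains the model, the procedure and the main theorem. Section 3 states the lower bounds and Section 4 concludes. The main theorem is proved in Section 5, and the remaining proofs are in Appendices A–D.

## 2 The SONIC model

### 2.1 Notation

We assume $N\ge3$, $K\ge2$ and $1\le s\le N$, and write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{\max}$ the largest absolute entry. The Euclidean norm of the $r$ largest coordinates of $y$ is
$$\|y\|_{(r)}=\max\{u^\top y:\ \|u\|\le1,\ \|u\|_0\le r\}.$$
The $e_i$ are the basis vectors, and $\mathrm{Diag}$ and $\mathrm{Off}$ are the diagonal and off-diagonal parts of a matrix. Constants $c,C>0$ may change from line to line. They depend only on $L,\gamma,\sigma_{\max},a_0$ below, and on $\alpha,\sigma_{\min}$ where these are assumed. Ties are broken by a fixed measurable rule. Singular value decompositions and convex programs count as polynomial-time operations.

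### 2.2 Influencers and communities

For a nonempty $G\subset[N]$ put $z_G=|G|^{-1/2}\sum_{i\in G}e_i$. A clustering is a partition $\mathcal C=(G_1,\dots,G_K)$ of $[N]$, identified up to relabeling, and $Z_{\mathcal C}=[z_{G_1},\dots,z_{G_K}]$. The model states that
$$\Theta^*=Z_{\mathcal C^*}V^{*\top},\qquad V^*=[v_1^*,\dots,v_K^*].\tag{2.1}$$
The influencers of community $k$ form the set $\Lambda_k=\operatorname{supp}v_k^*$. We write $n_k=|G_k^*|$, $n^*=\max_kn_k$ and $z_k^*=z_{G_k^*}$.

### 2.3 Missing observations

We observe $\delta_{it}$ and $\delta_{it}Y_{it}$. The masks $\delta_{it}\sim\mathrm{Be}(p_i)$ are independent of each other and of the process, and the $p_i$ are unknown. Let $\Sigma=\operatorname{Var}(Y_t)$ and $A=\mathsf EY_tY_{t+1}^\top=\Sigma\Theta^{*\top}$.

**Assumption 1.** We have $Y_t=\sum_{j\ge0}(\Theta^*)^jW_{t-j}$ with $\|\Theta^*\|\le\gamma<1$ and $\|\Sigma\|\le\sigma_{\max}$. The $W_t$ are independent and centred, have a common unknown covariance $S$, and satisfy $\|u^\top W_t\|_{\psi_2}\le L\|u^\top W_t\|_{L_2}$ for all $u$.

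Put $T_0=\lfloor T/16\rfloor$ and take the eight separated blocks $I_b=\{(2b-1)T_0+1,\dots,2bT_0\}$, $b\in[8]$. Let $\hat p_i=T_0^{-1}\sum_{t\le T_0}\delta_{it}$ and $X_{it}=\delta_{it}Y_{it}/\hat p_i$, with $X_{it}=0$ if $\hat p_i=0$. We use the estimators of Lounici (2014) and CHK blockwise:
$$\hat A_b=\frac1{T_0-1}\sum_{t,t+1\in I_b}X_tX_{t+1}^\top,\qquad
\hat\Sigma=\frac1{T_0}\sum_{t\in I_1}\big\{\mathrm{Off}(X_tX_t^\top)+\operatorname{diag}(\hat p)\,\mathrm{Diag}(X_tX_t^\top)\big\}.$$
Set $E_b=\hat A_b-A$.

**Theorem 2.1.** *Let Assumption 1 hold, $m\ge C\log N$ and $\log N\le x\le m$. Fix $b$ and a family of at most $e^x$ pairs $(P,Q)$ of orthogonal projectors of rank at most $x$. The family may depend on $\hat A_1,\dots,\hat A_{b-1}$ and on randomness independent of the model. With probability at least $1-1/(50N)$, all its pairs satisfy*
$$\|PE_bQ\|\le C\sqrt{x/m},\qquad\|PE_b\|\le C\sqrt{(N+x)/m}.$$
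*For a deterministic family, the first bound holds with the same probability for $\hat\Sigma-\Sigma$ in place of $E_b$.*

The proof is in Appendix A. In contrast to Theorems 3.5 and 3.6 of CHK, the projectors may be dense and data-dependent.

### 2.4 Clustering by probes

Columns of $A$ that belong to the same community are equal. Comparing two estimated columns in all directions accumulates too much noise. We therefore compare them along a short list of unit vectors, called *probes*, learned from earlier blocks.

**Algorithm 1.** The input is a list $\mathcal U$ of probes computed from $\hat A_1,\dots,\hat A_7$.

1. Compute $\operatorname{dist}(i,j)=\max_{u\in\mathcal U}|u^\top\hat A_8(e_i-e_j)|$.
2. Run single linkage until $K$ clusters remain, and call the result $\hat{\mathcal C}$.
3. For each cluster put $\hat c_k=\hat A_1z_{\hat G_k}$ and compute $\hat v_k$ by (2.2) or (2.3).
4. Return $\hat\Theta=Z_{\hat{\mathcal C}}[\hat v_1,\dots,\hat v_K]^\top$.

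We consider three lists.

**(a) Exhaustive list.** Let $\mathcal B$ be the compact set of $N\times N$ matrices $M$ with $\|M\|\le\sigma_{\max}$ and the following property: for some partition of $[N]$, the columns of $M$ are equal within each cell $F$, and $\|Mz_F\|_{(2s)}\ge a_0$ for each cell. Choose
$$\bar A\in\arg\min_{M\in\mathcal B}\|M-\hat A_1\|_\star,\qquad\|M\|_\star=\max_{1\le|G|\le n^*}\|Mz_G\|_{(2s)}.$$
For each nonzero difference $y$ of two columns of $\bar A$, include a $2s$-sparse unit vector $u$ with $u^\top y=\|y\|_{(2s)}$.

**(b) Direct list.** Include $e_1,\dots,e_N$, the left singular vectors of $\hat A_1$, and the normalized nonzero differences of columns of $\hat A_1$.

**(c) Third-order list.** The constants $C_1,C_2$ are fixed in Lemma 5.6.

- Let $J$ index the $N\wedge\lceil C_1Ks\rceil$ largest diagonal entries of $\hat A_1\hat A_2^\top$.
- Let $P$ project on the $K$ leading left singular vectors of $(\hat A_3\hat A_4^\top)_{J,J}$, padded with zeros.
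- Put $\tau=C_2\sqrt{\log N}$ and draw $\lceil e^{3\tau^2}\rceil$ independent vectors $g\sim\mathcal N(0,P)$. For each, include the right singular vectors of
$$\hat H(g)=P\hat A_6\operatorname{diag}(\hat A_5^\top g)\hat A_7^\top P.$$

List (a) requires exhaustive search. List (b) takes polynomial time and has no tuning parameters. List (c) takes polynomial time, with an exponent depending on $a_0,\sigma_{\max},\alpha$. The last two lists adapt known devices: spectral projection (Vempala and Wang, 2004), diagonal screening (Johnstone and Lu, 2009) and random contraction of a third-order tensor (Hsu and Kakade, 2013; Ma, Shi and Steurer, 2016).

The first option in step 3 is a Dantzig selector (Candès and Tao, 2007), with a constraint as in Chatterjee, Chen and Banerjee (2014):
$$\hat v_k\in\arg\min\{\|v\|_1:\ \|\hat\Sigma v-\hat c_k\|_{(s)}\le\lambda\}.\tag{2.2}$$
The second is a LASSO. Since $\hat\Sigma$ may be indefinite, we follow Datta and Zou (2017) and take a positive semidefinite $\Sigma_+$ nearest to it in $\|\cdot\|_{\max}$. We correct the linear term with a pilot $\tilde v_k\in\arg\min\{\|v\|_1:\|\hat\Sigma v-\hat c_k\|_\infty\le\lambda\}$:
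$$\hat v_k\in\arg\min_v\ \tfrac12v^\top\Sigma_+v-v^\top\{\hat c_k+(\Sigma_+-\hat\Sigma)\tilde v_k\}+8\lambda\|v\|_1.\tag{2.3}$$
All these programs are convex. If one has no solution, we return zero.

### 2.5 Global consistency result

#### Conditions

Recovery of the communities needs only the sparsity and separation conditions of CHK.

**Assumption 2.** The decomposition (2.1) holds with $|\Lambda_k|\le s$ for all $k$ and $\lambda_{\min}(V^{*\top}\Sigma V^*)\ge a_0>0$.

For the coefficients, either of the next two conditions suffices. The first holds whenever $S\succeq\sigma_{\min}I$. The second is the design condition of CHK.

**Assumption 3.** For every $k$ and every $u$ with $\|u_{\Lambda_k^c}\|_1\le\|u_{\Lambda_k}\|_1$, we have $u^\top\Sigma u\ge\sigma_{\min}\|u\|^2$.

**Assumption 4.** For every $k$, we have $\lambda_{\min}(\Sigma_{\Lambda_k,\Lambda_k})\ge\sigma_{\min}$, and each row of $\Sigma_{\Lambda_k^c,\Lambda_k}\Sigma_{\Lambda_k,\Lambda_k}^{-1}$ has $\ell_1$-norm at most $1/4$.

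**Theorem 2.2.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with list (a), (b) or (c), and assume the corresponding condition on $m=Tp_{\min}^2$:*

- *(a) $m\ge C\{n^*\log N+s\log(eN/s)\}$;*
- *(b) $m\ge Cn^*\min\{s,K,\sqrt N\}\log N$;*
- *(c) $m\ge C\{n^*\log N+(s\vee K)\sqrt{N\log N}\}$, and $\min_kn_k\ge\alpha n^*$ for some $\alpha>0$.*

*Then the following statements hold with probability at least $1-1/N$.*

1. *The communities are recovered exactly: $\hat{\mathcal C}=\mathcal C^*$.*
2. *If Assumption 3 holds and $m\ge Cs\log(eN/s)$, then for every $\lambda\ge C\sqrt{s\log(eN/s)/m}$ the estimator (2.2) satisfies*
$$\|\hat\Theta-\Theta^*\|_F\le12\,\sigma_{\min}^{-1}\sqrt K\,\lambda.$$
3. *If Assumption 4 holds, then for $C\sqrt{\log N/m}\le\lambda\le\sigma_{\min}/(40s)$ the estimator (2.3) satisfies*
$$\|\hat\Theta-\Theta^*\|_F\le20\,\sigma_{\min}^{-1}\sqrt{Ks}\,\lambda,\qquad\operatorname{supp}\hat v_k\subset\Lambda_k.$$
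*The supports are equal if all nonzero entries of $V^*$ exceed $20\sigma_{\min}^{-1}\sqrt s\lambda$ in absolute value.*

With the smallest admissible $\lambda$, part 2 reads
$$\|\hat\Theta-\Theta^*\|_F\le C\sqrt{\frac{Ks\log(eN/s)}{Tp_{\min}^2}}.\tag{2.4}$$

Up to the values of constants, the hypotheses of CHK imply condition (b) and all conditions of part 3. Their error bound and support recovery are thus achieved by a polynomial-time estimator, with $\sqrt{Ks}$ in place of $K\sqrt s$. The term $K^4s^2$ of (1.2) is absent from all three conditions. If $n^*$ and $s$ are bounded, $m\asymp\log N$ suffices in polynomial time, so the network may be exponentially large in the sample size.

**Remark 2.1.** Lists (a) and (b) do not use $K$. With $\Delta$ as in Lemma 5.2, the proof shows that the communities are the connected components of the graph $\{\operatorname{dist}(i,j)\le2\Delta\}$. Hence $K$ can be recovered as well.

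## 3 Lower bounds

Let $N=Kn$ with an integer $n\ge2$. Denote by $\mathcal M$ the class of models (2.1) in which

- the cluster sizes lie in $[n/2,2n]$;
- $V^*$ has $s$-sparse columns and singular values in $[1/8,1/2]$;
- $W_t\sim\mathcal N(0,I-\Theta^*\Theta^{*\top})$, and all $p_i$ equal a known $p$.

Here $\Sigma=I$, so Assumptions 1–4 hold with absolute constants. All constants in this section are absolute.

**Theorem 3.1.** *(i) If $m\le cn\log N$, every estimator $\hat{\mathcal C}$ satisfies $\sup_{\mathcal M}\mathsf P(\hat{\mathcal C}\ne\mathcal C^*)\ge1/7$.*

*(ii) If $s\ge2$, every estimator $\hat\Theta$, even one that knows $\mathcal C^*$, satisfies*
$$\sup_{\mathcal M}\mathsf P\Big(\|\hat\Theta-\Theta^*\|_F^2\ge cK\min\Big\{1,\frac{s\log(eN/s)}m\Big\}\Big)\ge\frac17.$$

Thus (2.4) is the minimax rate. The first term of condition (a) is necessary for exact recovery. The second is necessary for consistency in relative error, because $\|\Theta^*\|_F^2\asymp K$ on $\mathcal M$.

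For computational limits we use the framework of Schramm and Wein (2022). An estimator has *degree $D$* if, for each realization of the masks, it is a polynomial of degree at most $D$ in the observed values. Let $\chi$ be the indicator that nodes 1 and 2 share a community.

**Theorem 3.2.** *Let $K\ge4$ and $n$ be even, $D\ge2$, $\bar s=s\wedge\sqrt N$ and $n\wedge\sqrt{\bar s}\ge CD\log N$. There is a prior on $\mathcal M$ with $\operatorname{Var}\chi\asymp1/K$ under which every estimator $f$ of degree $D$ satisfies*
$$\mathsf E(f-\chi)^2\ge\Big(1-\frac{D^C(m+1)}{(n\wedge\sqrt N)(s\wedge\sqrt N)}\Big)\operatorname{Var}\chi.$$

Failure at polylogarithmic degree is standard evidence of computational hardness, though not a proof of it. For exact recovery together with consistent estimation, the two theorems point to the polynomial-time sample size
$$n+s+(n\wedge\sqrt N)(s\wedge\sqrt N),\tag{3.1}$$
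up to logarithms. If $n$ or $s$ is polylogarithmic, Theorem 3.1 alone gives this order.

List (b) attains (3.1) when $s\vee K\ge\sqrt N$. Otherwise, list (c) attains it when $K\le s$ or $K\le N^{1/4}$. Only the window $s\vee N^{1/4}<K<\sqrt N$ is left. The table shows the required $m$ in three examples, with logarithms omitted.

| $K$ | $s$ | CHK | Polynomial time, matching (3.1) | Statistical optimum |
|---|---|---|---|---|
| $N^{1/8}$ | $N^{1/8}$ | $N$ | $N^{7/8}$ | $N^{7/8}$ |
| $N^{1/2}$ | $2$ | $N^2$ | $N^{1/2}$ | $N^{1/2}$ |
| $N^{2/3}$ | $N^{1/3}$ | $N^{10/3}$ | $N^{2/3}$ | $N^{1/3}$ |

## 4 Conclusion

We have determined the minimax rate of the SONIC model, and the sample size at which exact recovery and consistent estimation become jointly possible. From that sample size on, unknown communities cost only a constant factor in the error. Polynomial-time procedures reach the same rate, in some regimes at a larger sample size, and the low-degree bound indicates that this increase is inherent. We have not determined the computational threshold for $s\vee N^{1/4}<K<\sqrt N$.

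## 5 Proof of the main result

Put $B=\Sigma V^*=[b_1,\dots,b_K]$, so that $A=BZ_{\mathcal C^*}^\top$. Then $\|B\|\le\sigma_{\max}$, and $\|MA\|=\|MB\|$ for every $M$. Each column of $A$ in community $k$ equals $\mu_k=b_k/\sqrt{n_k}$. For $k\ne l$ write
$$x_{kl}=\frac{e_k}{\sqrt{n_k}}-\frac{e_l}{\sqrt{n_l}}\in\mathbb R^K,\qquad h_{kl}=\|x_{kl}\|\ge\sqrt{2/n^*},\qquad d_{kl}=\mu_k-\mu_l=Bx_{kl}.$$
The quality of a list is measured by
$$\operatorname{gap}(\mathcal U)=\min_{k\ne l}\max_{u\in\mathcal U}|u^\top d_{kl}|.$$

We invoke Theorem 2.1 fewer than twenty times, and exclude one more event of probability at most $1/(50N)$ in Lemma 5.6. All bounds below therefore hold together with probability at least $1-1/N$, and we work on that event.

### 5.1 Preliminary lemmata

**Lemma 5.1.** *We have $\|b_k\|_{(2s)}\ge a_0$ and $\|d_{kl}\|_{(2s)}\ge a_0h_{kl}$. In particular, $a_0\le\sigma_{\max}$.*

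*Proof.* If $y$ has at most two nonzero coordinates, then $V^*y$ is $2s$-sparse and $\|V^*y\|\le\|y\|$. Hence $a_0\|y\|^2\le(V^*y)^\top By\le\|y\|\,\|By\|_{(2s)}$. Take $y=e_k$ and $y=x_{kl}$. ∎

**Lemma 5.2.** *Let $|\mathcal U|\le N^{C'}$ and $m\ge C\log N$, and put $\Delta=C\sqrt{\log N/m}$, where $C$ also depends on $C'$. If $\operatorname{gap}(\mathcal U)>4\Delta$, then $\hat{\mathcal C}=\mathcal C^*$.*

*Proof.* Theorem 2.1 gives $|u^\top E_8e_i|\le\Delta$ for all $u\in\mathcal U$ and all $i$. Distances within a community are then at most $2\Delta$, and distances between communities exceed $2\Delta$. So single linkage completes every community before it joins two of them. ∎

**Lemma 5.3.** *Let $m$ and $x$ be as in Theorem 2.1. Consider at most $e^x$ pairs $(P,\Omega)$ determined before block $b$, where $P$ is a projector of rank at most $x$ and $\Omega$ is a matrix. Then all pairs satisfy*
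$$\|P(\hat A_b\Omega\hat A_{b+1}^\top-A\Omega A^\top)P\|\le C\|\Omega\|\Big(\|PA\|+\sqrt{\tfrac{N+x}m}\Big)\sqrt{\tfrac xm}.$$

*Proof.* Let $Q$ project on the row space of $P\hat A_b\Omega$, and $Q'$ on the column space of $\Omega A^\top P$. Both have rank at most $x$. The matrix in question equals
$$(P\hat A_b\Omega)(PE_{b+1}Q)^\top+(PE_bQ')\,\Omega A^\top P.$$
Apply Theorem 2.1 to $(P,Q)$ in block $b+1$ and to $(P,Q')$ in block $b$, and use $\|P\hat A_b\|\le\|PA\|+\|PE_b\|$. ∎

### 5.2 Proof of Theorem 2.2

We bound the gap of each list in turn.

**Lemma 5.4.** *Under condition (a), list (a) has gap at least $a_0/\sqrt{2n^*}$.*

*Proof.* There are at most $N^{n^*}$ sets $G$ with $1\le|G|\le n^*$, and at most $(eN/s)^{2s}$ coordinate projectors of rank $2s\wedge N$. By Theorem 2.1,
$$\|E_1\|_\star\le C\sqrt{\{n^*\log N+s\log(eN/s)\}/m}.$$
Lemma 5.1 shows that $A\in\mathcal B$. Put $\vartheta=a_0/(2\sigma_{\max})\le1/2$. Condition (a) gives
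$$\eta:=\|\bar A-A\|_\star\le2\|E_1\|_\star\le a_0\vartheta^2/8.$$

Fix $k$. Let $\bar P$ project on the vectors that are constant on the cells of $\bar A$, so that $\bar A=\bar A\bar P$. Since $\|\bar Az_k^*\|\ge a_0-\eta\ge a_0/2$, we have $\|\bar Pz_k^*\|\ge\vartheta$. With $o_F=|F\cap G_k^*|$, this says
$$\sum_F\frac{o_F}{n_k}\cdot\frac{o_F}{|F|}\ge\vartheta^2.$$
The weights $o_F/n_k$ sum to one, so some cell has $o_F\ge\vartheta^2|F|$. Let $\bar\mu_k$ be the column of $\bar A$ on that cell. Testing $\bar A-A$ on the set $F\cap G_k^*$, and using $\bar A\in\mathcal B$, we obtain
$$\sqrt{o_F}\,\|\bar\mu_k-\mu_k\|_{(2s)}\le\eta,\qquad\sqrt{o_F}\,\|\bar\mu_k\|_{(2s)}\ge\vartheta a_0.$$
Consequently
$$\sigma_{\max}\sqrt{o_F/n_k}\ge\sqrt{o_F}\|\mu_k\|\ge\vartheta a_0-\eta\ge\vartheta a_0/2,$$
that is, $\sqrt{o_F}\ge\vartheta^2\sqrt{n_k}$. It follows that $\|\bar\mu_k-\mu_k\|_{(2s)}\le a_0/(8\sqrt{n_k})$.

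For $k\ne l$, the difference $y=\bar\mu_k-\bar\mu_l$ thus satisfies $\|y-d_{kl}\|_{(2s)}\le a_0h_{kl}/4$. By Lemma 5.1 it is nonzero, and its probe has $u^\top d_{kl}\ge\|y\|_{(2s)}-a_0h_{kl}/4\ge a_0h_{kl}/2$. ∎

**Lemma 5.5.** *Under condition (b), list (b) has gap greater than $4\Delta$.*

*Proof.* Fix $k\ne l$ and write $d=d_{kl}$, $h=h_{kl}$. There are three cases, according to which term attains the minimum in (b).

*The minimum is $s$.* By Lemma 5.1, $\|d\|_\infty\ge a_0/\sqrt{sn^*}>4\Delta$, so a basis vector suffices.

*The minimum is $K$.* Then $m\ge CN$, and Theorem 2.1 with $x=N$ gives $\|E_1\|\le a_0/4$. Let $P$ project on the $K$ leading left singular vectors of $\hat A_1$. As $A$ has rank $K$, we get $\|(I-P)A\|\le2\|E_1\|\le a_0/2$. Hence $\|Pd\|\ge a_0h/2$, and one of these singular vectors has $|u^\top d|\ge a_0h/(2\sqrt K)>4\Delta$.

*The minimum is $\sqrt N$.* Take $i\in G_k^*$, $j\in G_l^*$ and $\zeta=E_1(e_i-e_j)$. Theorem 2.1, applied to the basis vectors and the directions $d_{kl}$, gives $\|\zeta\|\le2\sqrt N\Delta$ and $|\zeta^\top d|\le2\Delta\|d\|$. Condition (b) ensures $\|d\|^2\ge2a_0^2/n^*\ge400\sqrt N\Delta^2$. The probe $u=(d+\zeta)/\|d+\zeta\|$ therefore satisfies
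$$u^\top d\ge\frac{\|d\|^2/2}{\|d\|+2\sqrt N\Delta}\ge\min\Big\{\frac{\|d\|}4,\frac{\|d\|^2}{8\sqrt N\Delta}\Big\}\ge5\Delta.\qquad∎$$

**Lemma 5.6.** *For suitable $C_1,C_2$, under condition (c), list (c) has gap at least $c/\sqrt{n^*}$.*

*Proof.* Put
$$\varepsilon=\frac{a_0^3\sqrt\alpha}{32\sigma_{\max}^2}\le\frac{a_0}{32},\qquad\eta=\frac{a_0^3}{64},\qquad C_1=\frac{6\sigma_{\max}^2}{\varepsilon^2}.$$
We choose $C_2$ in Step 4, and the constant in condition (c) last.

*Step 1: screening.* Let $r_j=(AA^\top)_{jj}$ and $\hat r_j=(\hat A_1\hat A_2^\top)_{jj}$. Lemma 5.3 with $x=\log N$ gives
$$|\hat r_j-r_j|\le C\big(\sqrt{r_j}+\sqrt{N/m}\big)\sqrt{\log N/m}\le r_j/2+\nu,$$
where $\nu=C\sqrt{N\log N}/m\le\varepsilon^2/(8s)$. Suppose $j\notin J$. Then $|J|\ge C_1Ks$. Since $\sum_ir_i\le\sigma_{\max}^2K$, some $i\in J$ has $r_i\le\varepsilon^2/(6s)$. From $\hat r_j\le\hat r_i$ we get $r_j\le3r_i+4\nu\le\varepsilon^2/s$. Thus every row of $B$ outside $J$ has norm at most $\varepsilon/\sqrt s$.

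*Step 2: projection.* Let $\Pi$ be the coordinate projector on $J$ and $x=|J|+\log N\le2N$. Condition (c) makes $\sqrt{Nx}/m$, and hence $x/m$, as small as we wish. By Lemma 5.3,
$$\|\Pi(\hat A_3\hat A_4^\top-AA^\top)\Pi\|\le\varepsilon^2/2.$$
As $\Pi AA^\top\Pi$ has rank at most $K$, it follows that $\|(\Pi-P)A\|^2=\|(\Pi-P)AA^\top(\Pi-P)\|\le\varepsilon^2$.

For $y\in\mathbb R^K$ we have $\|V^*y\|\le\|y\|$ and $\|V^*y\|_1\le\sqrt s\|y\|_1$. Writing $P=I-(I-\Pi)-(\Pi-P)$ and using Step 1, we find
$$(V^*y)^\top PBy\ge a_0\|y\|^2-\varepsilon\|y\|_1\|y\|-\varepsilon\|y\|^2.$$
Therefore
$$\|PBy\|\ge a_0\|y\|-2\varepsilon\|y\|_1\qquad\text{for all }y\in\mathbb R^K.\tag{5.1}$$

*Step 3: the population contraction.* Fix $k\ne l$ and write $d=d_{kl}$, $h=h_{kl}$. By (5.1), $\|Pd\|\ge a_0h/2$. Put $w=Pd/\|Pd\|$. For every $\omega\in\mathbb R^N$,
$$A\operatorname{diag}(\omega)A^\top=B\operatorname{diag}\big(z_j^{*\top}\omega/\sqrt{n_j}\big)_{j\le K}B^\top.\tag{5.2}$$
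The population version of $\hat H(g)$ is thus
$$H(g)=PB\operatorname{diag}\big(b_j^\top g/\sqrt{n_j}\big)_{j\le K}B^\top P.$$
Let $H_0=\sqrt{n^*}H(w)$. Then $\|H_0\|_F\le\Phi:=\sigma_{\max}^3/\sqrt\alpha$. Moreover, $H_0w=PBy$ with $y_j=\sqrt{n^*/n_j}\,(b_j^\top w)^2$, and $\|y\|_1\le\sigma_{\max}^2/\sqrt\alpha$. By the Cauchy–Schwarz inequality, $a_0h/2\le w^\top d\le h\sqrt{y_k+y_l}$, so $\|y\|\ge a_0^2/8$. Now (5.1) gives
$$\|H_0w\|\ge a_0^3/16=4\eta.\tag{5.3}$$

*Step 4: a good draw.* Given $P$, write a draw as $g=\theta w+g'$, where $\theta=w^\top g$ is standard normal and independent of $g'$. Call the draw good if
$$\tau\le\theta\le2\tau,\qquad\|g'\|\le2\sqrt K,\qquad\max_j|b_j^\top g'|\le3\sigma_{\max}\sqrt{\log N}.$$
Each of the last two conditions fails with probability at most $1/4$. So for $C_2\ge1$ a draw is good with probability at least $e^{-2\tau^2}/6$. The probability that some pair $(k,l)$ has no good draw is at most $N^2\exp(-e^{\tau^2}/6)$. For a good draw,
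$$\Big\|\frac{\sqrt{n^*}}\theta H(g)-H_0\Big\|=\frac{\sqrt{n^*}}\theta\|H(g')\|\le\frac{3\Phi}{C_2}.$$
Fix $C_2$ so large that this is at most $\eta/2$ and the failure probability is at most $1/(50N)$.

*Step 5: the noise.* By Theorem 2.1, all draws satisfy
$$|g^\top E_5e_i|\vee|g^\top E_5z_j^*|\le C\|g\|\sqrt{\log N/m}\qquad\text{for all }i,j.$$
For a good draw, $\|g\|\le2\tau+2\sqrt K$ and $\|A^\top g\|_\infty\le C\tau/\sqrt{n^*}$. Put $\Omega=\operatorname{diag}(\hat A_5^\top g)$. Since $n^*\log N\le m$ and $n^*K\le N/\alpha$,
$$\frac{\sqrt{n^*}}\theta\|\Omega\|\le C\big(1+\sqrt{N/m}\big).$$
Apply Lemma 5.3 with $x=K+C\log N$ to blocks 6 and 7, and apply (5.2) to $\omega=E_5^\top g$. This yields
$$\frac{\sqrt{n^*}}\theta\|\hat H(g)-H(g)\|\le C\Big(1+\frac Nm\Big)\sqrt{\frac{K\log N}m}.$$
Because $N^2K\log N\le n^*(K\sqrt{N\log N})^2$, condition (c) makes the right-hand side at most $\eta/2$.

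*Step 6: a separating probe.* The matrix $\tilde H=\sqrt{n^*}\hat H(g)/\theta$ of a good draw satisfies $\|\tilde H-H_0\|\le\eta$. By Weyl's inequality, at most $(\Phi/\eta)^2$ of its singular values exceed $2\eta$. Let $u$ range over the corresponding right singular vectors. By (5.3),
$$9\eta^2\le\|\tilde Hw\|^2\le4\eta^2+(\Phi+\eta)^2(\Phi/\eta)^2\max_u(u^\top w)^2.$$
So one of them has $|u^\top w|\ge c$. It lies in the range of $P$, and hence $|u^\top d|=|u^\top w|\,\|Pd\|\ge ca_0h/2$. ∎

Each list has polynomial size, and each of the conditions (a)–(c) implies $m\ge Cn^*\log N$. Part 1 of the theorem therefore follows from Lemmata 5.2 and 5.4–5.6.

On the event $\hat{\mathcal C}=\mathcal C^*$ we have
$$\hat c_k-\hat\Sigma v_k^*=E_1z_k^*-(\hat\Sigma-\Sigma)v_k^*,\qquad\|\hat\Theta-\Theta^*\|_F^2=\sum_k\|\hat v_k-v_k^*\|^2.$$

For part 2, apply Theorem 2.1 with $x=Cs\log(eN/s)$ to the coordinate projectors of rank $s$ and the directions $z_k^*$. With $\varepsilon=C\sqrt{x/m}$, it gives $\|E_1z_k^*\|_{(s)}\le\varepsilon$, and $|u^\top(\hat\Sigma-\Sigma)u'|\le\varepsilon$ for all $s$-sparse unit vectors $u,u'$. Lemma B.1 then applies for every $\lambda\ge2\varepsilon$.

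For part 3, apply Theorem 2.1 with $x=3\log N$ to the directions $e_i$, $v_k^*$ and $z_k^*$. It gives $\|\hat\Sigma-\Sigma\|_{\max}\le\lambda$ and $\|\hat c_k-\hat\Sigma v_k^*\|_\infty\le\lambda$, and Lemma B.2 completes the proof. ∎

## A Proof of Theorem 2.1

Write $\Theta=\Theta^*$ and $p=p_{\min}$. Let $\tilde A_b$ and $\tilde\Sigma$ be the estimators built with the true $p_i$ in place of $\hat p_i$. We expand them over pairs of lags, as CHK do, and then bound scalar moments.

**Lemma A.1.** *Let $E$ be one of $\tilde A_b-A$, $\mathrm{Off}(\tilde\Sigma-\Sigma)$ and $\mathrm{Diag}(\tilde\Sigma-\Sigma)$. For deterministic unit vectors $u,w$ and $q\ge2$,*
$$\|u^\top Ew\|_{L_q}\le C\big(\sqrt{q/m}+q/m\big).$$

*Proof.* Put $D_t=\operatorname{diag}(\delta_{it}/p_i)$. Then $\|D_tu\|\le1/p$ and $\mathsf E\|D_tu\|^2\le1/p$, so $\mathsf E\|D_tu\|^r\le p^{1-r}$ for $r\ge2$. We have
$$u^\top\tilde A_bw=\sum_{j,k\ge0}\frac1{T_0-1}\sum_t\xi_t^{jk},\qquad\xi_t^{jk}=(u^\top D_t\Theta^jW_{t-j})(w^\top D_{t+1}\Theta^kW_{t+1-k}).$$
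Condition on the masks and use the Cauchy–Schwarz inequality, sub-Gaussianity and $S\preceq\Sigma$. For integers $r\ge2$ this gives
$$\mathsf E|\xi_t^{jk}|^r\le(Cr\gamma^{j+k})^r\,\mathsf E\|D_tu\|^r\,\mathsf E\|D_{t+1}w\|^r\le r!\,(C\gamma^{j+k})^rp^{2-2r}.\tag{A.1}$$
This is Bernstein's condition with variance $C\gamma^{2(j+k)}p^{-2}$ and scale $C\gamma^{j+k}p^{-2}$.

For fixed $j,k$, each $\xi_t^{jk}$ shares a mask vector or an innovation with at most four others. The times thus split into five classes, each consisting of independent variables. Bernstein's inequality in moment form (Boucheron, Lugosi and Massart, 2013, Theorems 2.3 and 2.10) yields
$$\Big\|\sum_t(\xi_t^{jk}-\mathsf E\xi_t^{jk})\Big\|_{L_q}\le C\gamma^{j+k}\big(\sqrt{qT}/p+q/p^2\big).$$
Summing over $j,k$ proves the claim for $\tilde A_b-A$.

If $u$ and $w$ have disjoint supports, then $D_tu$ and $D_tw$ are independent, and the same argument bounds $u^\top(\tilde\Sigma-\Sigma)w$. The off-diagonal case follows from Minkowski's inequality and the identity $\mathrm{Off}(M)=4\mathsf E_\Pi\,\Pi M(I-\Pi)$, where $\Pi$ is diagonal with independent $\mathrm{Be}(1/2)$ entries.

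Finally, $\tilde\Sigma_{ii}$ is an average of $\delta_{it}Y_{it}^2/p_i$, and $\mathsf E(\delta_{it}/p_i)^r\le p^{2-2r}$. So (A.1) holds for its terms too. The diagonal case follows because $\sum_i|u_iw_i|\le1$. ∎

*Proof of Theorem 2.1.* Let $R=\operatorname{diag}(p_i/\hat p_i)$. By Chernoff's bound, with probability at least $1-1/(200N)$,
$$\|R-I\|\le C\sqrt{\log N/m}\le1.\tag{A.2}$$
On this event $\hat A_b=R\tilde A_bR$.

Put $t_0=(2b-2)T_0$. Let $\mathcal F$ be generated by $(W_t)_{t\le t_0}$, the masks outside $I_b$ and the auxiliary randomness. Both $R$ and the family of projectors are $\mathcal F$-measurable. Replace $(W_t)_{t\le t_0}$ by an independent copy, and denote the resulting process and estimator by $Y'$ and $\tilde A_b'$. Then $\tilde A_b'$ has the law of $\tilde A_b$ and is independent of $\mathcal F$.

Since $Y_t-Y_t'=\Theta^{t-t_0}(Y_{t_0}-Y_{t_0}')$ and $\mathsf E\|Y_t\|^2\le N\sigma_{\max}$,
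$$\mathsf E\|\tilde A_b-\tilde A_b'\|\le\frac{CN}{Tp^2}\sum_{t\in I_b}\gamma^{t-t_0}\le\frac{CN\gamma^{T_0}}m.$$
As $T\ge m\ge C\log N$, Markov's inequality gives $\|\tilde A_b-\tilde A_b'\|\le1/m$ with probability at least $1-1/(200N)$. Together with (A.2), this shows that $E_b$ differs from $E'=R(\tilde A_b'-A)R$ by at most $C\sqrt{\log N/m}$ in operator norm.

Condition on $\mathcal F$, assume (A.2), and take $q=7x+\log(200N)\le Cx$. Lemma A.1 and $x\le m$ give $\|u^\top E'w\|_{L_q}\le C\sqrt{q/m}$ for all unit $u,w$. Averaging over an independent standard Gaussian vector $g$, we also get
$$\mathsf E\|E'^\top u\|^q=\frac{\mathsf E|u^\top E'g|^q}{\mathsf E|g_1|^q}\le\frac{\mathsf E\|g\|^q}{\mathsf E|g_1|^q}\Big(C\sqrt{\frac qm}\Big)^q\le\Big(C\sqrt{\frac{N+q}m}\Big)^q.$$
A random variable exceeds $e$ times its $L_q$-norm with probability at most $e^{-q}$. The unit sphere in the range of each projector has a $1/4$-net of at most $9^x$ points. A union bound over the family and the nets gives both inequalities for $E'$, with failure probability at most $2e^x81^xe^{-q}\le1/(200N)$.

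For the covariance, $\hat\Sigma=R\,\mathrm{Off}(\tilde\Sigma)R+R\,\mathrm{Diag}(\tilde\Sigma)$, and $R$ is independent of $\tilde\Sigma$. By (A.2), $\hat\Sigma-\Sigma$ is within $C\sqrt{\log N/m}$ of $R\,\mathrm{Off}(\tilde\Sigma-\Sigma)R+R\,\mathrm{Diag}(\tilde\Sigma-\Sigma)$. Condition on $R$ and repeat the net argument. ∎

## B Sparse regression and missing observations

Both lemmata are deterministic. We fix $k$ and write $v^*=v_k^*$, $\Lambda=\Lambda_k$ and $\hat c=\hat c_k$.

**Lemma B.1.** *Let Assumption 3 hold and $\|\hat\Sigma v^*-\hat c\|_{(s)}\le\lambda$. Suppose that $|w^\top(\hat\Sigma-\Sigma)w'|\le\sigma_{\min}/18$ for all $s$-sparse unit vectors $w,w'$. Then every solution of (2.2) satisfies $\|\hat v-v^*\|\le12\lambda/\sigma_{\min}$.*

*Proof.* Put $u=\hat v-v^*$. Since $v^*$ is feasible, $\|\hat\Sigma u\|_{(s)}\le2\lambda$ and $\|u_{\Lambda^c}\|_1\le\|u_\Lambda\|_1$. In particular, $\|u\|_1\le2\sqrt s\|u\|$. Split $u$ into blocks $u^{(j)}$ of $s$ coordinates in decreasing order of magnitude. Then $\sum_j\|u^{(j)}\|\le\|u\|+\|u\|_1/\sqrt s\le3\|u\|$. Hence
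$$\sigma_{\min}\|u\|^2\le u^\top\hat\Sigma u+\tfrac12\sigma_{\min}\|u\|^2\le6\lambda\|u\|+\tfrac12\sigma_{\min}\|u\|^2.\qquad∎$$

The next proof combines an argument of van de Geer and Bühlmann (2009) with the primal–dual witness method (Wainwright, 2009).

**Lemma B.2.** *Let Assumption 4 hold, $\|\hat\Sigma-\Sigma\|_{\max}\le\lambda$, $\|\hat\Sigma v^*-\hat c\|_\infty\le\lambda$ and $s\lambda\le\sigma_{\min}/40$. Then (2.3) has a unique solution. It is supported in $\Lambda$ and satisfies $\|\hat v-v^*\|\le20\sqrt s\lambda/\sigma_{\min}$.*

*Proof.* The pilot error $w=\tilde v-v^*$ satisfies $\|w_{\Lambda^c}\|_1\le\|w_\Lambda\|_1$ and $\|\hat\Sigma w\|_\infty\le2\lambda$. Put $y=w_\Lambda+\Sigma_{\Lambda,\Lambda}^{-1}\Sigma_{\Lambda,\Lambda^c}w_{\Lambda^c}$. Assumption 4 gives $\|y\|_1\ge\frac38\|w\|_1$. Since the Schur complement is positive semidefinite,
$$\frac{9\sigma_{\min}}{64s}\|w\|_1^2\le y^\top\Sigma_{\Lambda,\Lambda}y\le w^\top\Sigma w\le2\lambda\|w\|_1+\lambda\|w\|_1^2.$$
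Thus $\|w\|_1\le1$.

We have $\|\Sigma_+-\hat\Sigma\|_{\max}\le\lambda$ and $\|\Sigma_+-\Sigma\|_{\max}\le2\lambda$. The gradient of the smooth part of (2.3) at $v^*+u$ is $\Sigma_+u-\xi$, where
$$\xi=\hat c-\hat\Sigma v^*+(\Sigma_+-\hat\Sigma)w,\qquad\|\xi\|_\infty\le2\lambda.$$
Let $v^*+u$ minimize (2.3) among vectors supported in $\Lambda$. It is unique, because $\lambda_{\min}((\Sigma_+)_{\Lambda,\Lambda})\ge\sigma_{\min}/2$. Optimality gives $\|(\Sigma_+u)_\Lambda\|_\infty\le10\lambda$. Hence $\|u\|\le20\sqrt s\lambda/\sigma_{\min}$ and $\|u\|_1\le1/2$.

It follows that $\|(\Sigma_+-\Sigma)u\|_\infty\le\lambda$ and $\|(\Sigma u)_\Lambda\|_\infty\le11\lambda$. By Assumption 4,
$$\|(\Sigma_+u-\xi)_{\Lambda^c}\|_\infty\le\tfrac{11}4\lambda+\lambda+2\lambda<8\lambda.$$
The optimality condition holds strictly outside $\Lambda$, so $v^*+u$ is the unique global minimizer. ∎

## C Proof of Theorem 3.1

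**Lemma C.1.** *For a model in $\mathcal M$, the covariance $\Gamma$ of $(Y_1,\dots,Y_T)$ satisfies $\Gamma\succeq I/3$. For two models in $\mathcal M$, the laws of the observations satisfy*
$$\mathrm{KL}(\mathsf P_\Theta,\mathsf P_{\Theta'})\le288\,m\|\Theta-\Theta'\|_F^2.$$

*Proof.* The block $(t+j,t)$ of $\Gamma$ is $\Theta^j$. Let $\Psi$ have $\Theta$ in the blocks $(t+1,t)$ and zeros elsewhere, so that $\|\Psi\|\le1/2$. Then
$$\Gamma=(I-\Psi)^{-1}+(I-\Psi)^{-\top}-I=(I-\Psi)^{-1}(I-\Psi\Psi^\top)(I-\Psi)^{-\top}.$$
The second form gives $\Gamma\succeq I/3$. The first gives $\|\Gamma-\Gamma'\|_F\le8\sqrt T\|\Theta-\Theta'\|_F$.

Given the masks, the data are Gaussian, and their covariances are principal submatrices $\Gamma_O,\Gamma_O'$. The symmetrized divergence is
$$\tfrac12\operatorname{tr}\{\Gamma_O'^{-1}(\Gamma_O-\Gamma_O')\Gamma_O^{-1}(\Gamma_O-\Gamma_O')\}\le\tfrac92\|\Gamma_O-\Gamma_O'\|_F^2.$$
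The diagonal of $\Gamma-\Gamma'$ vanishes, and every other entry is retained with probability $p^2$. Averaging over the masks proves the claim. ∎

We use Birgé's inequality (Massart, 2007, Corollary 2.18). If $M\ge2$ laws have pairwise divergences at most $\frac12\log M$, then every test between them errs, under one of the laws, with probability at least $1/(2e+1)>1/7$. Put $V_0=\frac14[e_1,\dots,e_K]$.

*Proof of (i).* Take $V^*=V_0$ and clusters of size $n$ with $1\in G_1$. For each $i\notin G_1$, exchange nodes $1$ and $i$. This gives $N-n\ge N/2\ge2$ distinct clusterings. Two of the resulting matrices differ in at most three rows, and their squared distance is at most $1/n$. Lemma C.1 and Birgé's inequality give the claim. ∎

*Proof of (ii).* We need a large packing of sparse matrices with bounded operator norm. Put $s'=s-1$, $d=\lfloor N/s'\rfloor$ and $N'=s'd\ge N/2$. Split $[N']$ into $s'$ groups of size $d$. Let $u$ have one entry $\pm1/\sqrt{s'}$ in each group, with independent uniform positions and signs. Then $\mathsf Euu^\top=I/N'$. Let $U$ have $K$ independent columns of this form.

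For a symmetric $F$ with $\lambda_{\max}(F)<\beta$, put $\phi_\beta(F)=\operatorname{tr}(\beta I-F)^{-1}$. Lemma 3.3 of Batson, Spielman and Srivastava (2012) states that, if $\beta'>\beta$ and
$$\frac{u^\top(\beta'I-F)^{-2}u}{\phi_\beta(F)-\phi_{\beta'}(F)}+u^\top(\beta'I-F)^{-1}u\le1,$$
then $\lambda_{\max}(F+uu^\top)<\beta'$ and $\phi_{\beta'}(F+uu^\top)\le\phi_\beta(F)$. The mean of the left-hand side is at most $\{(\beta'-\beta)^{-1}+\phi_\beta(F)\}/N'$.

Start from $F=0$ and $\beta=40$, and add the columns one at a time, raising $\beta$ by $40/N'$ at each step. As long as the earlier steps succeeded, the mean is at most $1/20$. The final value of $\beta$ is at most $120$. By Markov's inequality,
$$\mathsf P(\|U\|\le11)\ge(19/20)^K\ge(2d)^{-Ks'/12}.$$

The matrix $U$ consists of $Ks'$ independent choices among $2d$ options. By Chernoff's bound, it agrees with a fixed such matrix in at least three quarters of the choices with probability at most $(2d)^{-Ks'/6}$. Here we use that the divergence of $\mathrm{Be}(3/4)$ from $\mathrm{Be}(1/(2d))$ is at least $\frac16\log(2d)$.

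Take a maximal family of such matrices of norm at most $11$ that pairwise disagree in more than a quarter of the choices. By maximality its size is $M\ge(2d)^{Ks'/12}>1$, so $\log M\ge cKs\log(eN/s)$. Distinct members satisfy $K/2\le\|U-U'\|_F^2\le4K$.

Pad the members with zero rows, fix clusters of size $n$, and set $V^*=V_0+\tau U$ with $\tau^2=c\min\{1,s\log(eN/s)/m\}$. For small $c$ we have $11\tau\le1/8$, so these models lie in $\mathcal M$. By Lemma C.1, their pairwise divergences are at most $\frac12\log M$. Their squared distances are at least $\tau^2K/2$. Birgé's inequality, applied to the model nearest to $\hat\Theta$, finishes the proof. ∎

## D Proof of Theorem 3.2

**The prior.** Put $K'=K/2$, $\rho=\bar s/(2N)$, $d=\lfloor N/8\rfloor$ and $\varsigma=2\rho(1-\rho)d\asymp\bar s$. Call the nodes $1,\dots,N/2$ *followers*. Split the other nodes into $K'$ fixed communities of size $n$, and split each of these into pairs. A pair $\{a,a'\}$ defines the unit vector $(e_a-e_{a'})/\sqrt2$. Choose distinct such vectors $\varphi_0,\dots,\varphi_{d+K'}$. The $k$-th fixed community receives the coefficient vector $\varphi_{d+k}/4$.

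The followers receive independent uniform labels $\ell_i\in[K']$. Independently, for $j\in[d]$, draw variables $\zeta_{kj}\sim\mathrm{Be}(\rho)$, $k\in[K']$, and a uniform permutation $\pi_j$ of $[K']$. Put $\xi_{kj}=\zeta_{kj}-\zeta_{\pi_j(k)j}$. The columns $\xi_j$ are independent, and
$$\mathbf 1^\top\xi_j=0,\qquad\mathsf E\xi_j\xi_j^\top=2\rho(1-\rho)(I-\mathbf 1\mathbf 1^\top/K').$$
For a follower $i$, row $i$ of $\Theta^*$ is
$$\frac1{4\sqrt n}\Big(\frac{\varphi_0}{\sqrt{K'}}+\frac1{\sqrt\varsigma}\sum_{j=1}^d\xi_{\ell_ij}\varphi_j\Big)^\top.$$

Let $\mathcal G$ be the event that

- every label occurs between $n/2$ and $2n$ times;
- every row of $\xi$ has at most $\bar s/4$ nonzero entries;
- the eigenvalues of $\varsigma^{-1}\sum_j\xi_j\xi_j^\top$ on $\mathbf 1^\perp$ lie in $[1/2,2]$.

On $\mathcal G$ the model belongs to $\mathcal M$. Our prior is the above law conditioned on $\mathcal G$.

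Put $\nu=n\wedge\sqrt{\bar s}$. By Chernoff's bound, the first two requirements fail with probability at most $CNe^{-c\nu}$. For the third, let $y=2\bar s/\nu\ge2\nu$. The sum $\sum_k\zeta_{kj}$ has mean at most $y/8$, so it exceeds $y$ with probability at most $2^{-y}$. Discarding such columns changes the mean of $\sum_j\xi_j\xi_j^\top$ by at most $N^22^{-y}$ in norm, and leaves summands of norm at most $2y$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the probability of a fixed relative deviation of the extreme eigenvalues by $2K'e^{-c\varsigma/y}$. Altogether,
$$\mathsf P(\mathcal G^c)\le CNe^{-c\nu}\le N^{-D}.\tag{D.1}$$
In particular, $\operatorname{Var}\chi\asymp1/K$ under the prior.

Write $\kappa$ for the joint cumulant under the prior, and define
$$S_r=\sum_{i_1,\dots,i_r\le N/2}\ \sum_{j_1,\dots,j_r\le d}\kappa(\chi,\xi_{\ell_{i_1}j_1},\dots,\xi_{\ell_{i_r}j_r})^2.$$

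**Lemma D.1.** *Every estimator $f$ of degree $D$ satisfies*
$$\operatorname{Var}\chi-\mathsf E(f-\chi)^2\le\sum_{1\le r\le D/2}\Big(\frac{CD^3(m+D)}{n\bar s}\Big)^rS_r.$$

*Proof.* We use Theorem 2.2 and Claim 2.14 of Schramm and Wein (2022). Suppose a vector $X$ is observed with additive standard Gaussian noise independent of $(X,\chi)$, and all moments are finite. Then every polynomial $f$ of degree $D$ in the observation satisfies
$$\operatorname{Var}\chi-\mathsf E(f-\chi)^2\le\sum_{1\le|\alpha|\le D}\kappa_\alpha^2/\alpha!,$$
where $\kappa_\alpha$ is the joint cumulant of $\chi$ and $\alpha_i$ copies of each $X_i$.

By Lemma C.1, the trajectory has the law of $X+g/\sqrt3$, where $X\mid\Theta^*\sim\mathcal N(0,\Gamma-I/3)$ and $g$ is independent standard Gaussian. Given the masks, the bound applies with an extra factor $3^{|\alpha|}$, and with $\alpha$ supported on the observed coordinates.

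Each $\varphi_j$ is orthogonal to all community indicators, so $(\Theta^*)^2=0$. The only random entries of $\Gamma$ therefore join a follower $i$ at time $t+1$ to a node of a pair $j\in[d]$ at time $t$. Call such a position a *link*. Its entry is $\pm\beta\xi_{\ell_ij}$, where $\beta^2=1/(32n\varsigma)$. For a link $e$, let $\theta^e$ be the product of the two corresponding coordinates of $\theta$. Then
$$\log\mathsf Ee^{\theta_0\chi+\theta^\top X}=\log\mathsf E\exp\Big(\theta_0\chi+\sum_e\Gamma_e\theta^e\Big)+\text{a term free of }\theta_0.$$
Comparing coefficients gives $\kappa_\alpha/\alpha!=\sum_\omega\kappa_\omega/\omega!$. Here $\omega$ ranges over the multisets of links with degree sequence $\alpha$, and $\kappa_\omega=\kappa(\chi,(\Gamma_e)_{e\in\omega})$.

Only even $|\alpha|=2r$ contribute. There are at most $D^r$ such multisets, and $\alpha!\le D^{2r}$. Hence
$$3^{|\alpha|}\kappa_\alpha^2/\alpha!\le(9D^3)^r\sum_\omega\kappa_\omega^2.$$
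The value $\kappa_\omega^2$ does not depend on the times of the links or on the choice of node within a pair. Links at $k$ distinct times involve at least $2k$ distinct masks, so all their endpoints are observed with probability at most $p^{2k}$. By induction on $r$,
$$\sum_{t_1,\dots,t_r}p^{2|\{t_1,\dots,t_r\}|}\le(m+r)^r.$$
Averaging over the masks therefore bounds the terms of order $r$ by $\{18D^3(m+D)\beta^2\}^rS_r$. ∎

**Lemma D.2.** *Let $\varepsilon=\max\{1/K',N^{-1/2}\}$. For $1\le r\le D/2$, we have $S_r\le D^{Cr}\varepsilon^2(\sqrt N\varepsilon)^r$.*

*Proof.* A joint cumulant is the sum, over partitions of its arguments into $q\ge1$ blocks, of $(-1)^{q-1}(q-1)!$ times the product of the block moments. Our variables are bounded by one. By (D.1), removing the conditioning on $\mathcal G$ changes each cumulant by at most $D^{Cr}N^{-D}$. There are at most $N^D$ terms in $S_r$, so the squared changes sum to at most $D^{Cr}\varepsilon^2$. We may therefore work without conditioning. Note that $\rho\le N^{-1/2}\le\varepsilon$.

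*One column.* For a set $F$ of $h\ge1$ labels, we claim that
$$\mathsf P(\xi_{kj}\ne0\text{ for all }k\in F)\le(4h)^h\rho\,\varepsilon^{h-1}.\tag{D.2}$$
The event requires a split $F=F_1\sqcup F_2$ with $\zeta_{\cdot j}=1$ on $F_1\cup\pi_j(F_2)$. For a fixed split, the overlap $o=|F_1\cap\pi_j(F_2)|$ is at most $h/2$, and it takes a given value $o$ with probability at most $(h^2/K')^o$. So the probability is at most $2^h\sum_{o\le h/2}\rho^{h-o}(h^2\varepsilon)^o$, which proves (D.2).

*Vanishing terms.* Associate with a term of $S_r$ the multigraph with edges $(i_1,j_1),\dots,(i_r,j_r)$ between followers and pairs, together with the edge $\{1,2\}$ for $\chi$. Suppose it has $a$ followers and $b$ pairs. The variables $\ell_i$ and $\xi_j$ attached to the vertices are independent, so the cumulant vanishes unless the graph is connected.

It also vanishes if a follower $i\notin\{1,2\}$ has degree one. Indeed, $\mathbf 1^\top\xi_j=0$, so averaging over $\ell_i$ annihilates every moment containing that edge. We may thus assume connectivity and $r\ge2(a-2)$.

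*Moments.* Define the rank of a graph as its number of vertices minus its number of components. Take a subset of $r'$ edges with $a'$ followers, $b'$ pairs and rank $\varrho$. We claim that its moment is at most
$$D^{Cr'}(\rho/\varepsilon)^{b'}\varepsilon^\varrho\tag{D.3}$$
in absolute value.

Partition its followers by equality of labels. There are at most $D^{Cr'}$ partitions, and one with $q$ classes has probability at most $\varepsilon^{a'-q}$. If the edge $\{1,2\}$ is present, only partitions joining 1 and 2 contribute. Let pair $j$ be adjacent to $h_j$ classes. By (D.2), the partition contributes at most
$$D^{Cr'}(\rho/\varepsilon)^{b'}\varepsilon^{a'-q+\sum_jh_j}.$$
Merging the followers within classes lowers the rank by at most $a'-q$, and leaves $\sum_jh_j$ distinct edges other than loops. Hence $\varrho\le a'-q+\sum_jh_j$, which proves (D.3).

*Summation.* Both the rank and the number of pairs are subadditive over a partition of the edges, and the whole graph has rank $a+b-1$. By (D.3), the cumulant is at most $D^{Cr}\rho^b\varepsilon^{a-1}$ in absolute value. At most $D^{Cr}N^{a-2+b}$ terms have given $a$ and $b$. Therefore
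$$S_r\le D^{Cr}\varepsilon^2\sum_{2\le a\le2+r/2}\ \sum_{1\le b\le r}(N\varepsilon^2)^{a-2}(N\rho^2)^b.$$
Since $N\rho^2\le1\le N\varepsilon^2$, the lemma follows. ∎

*Proof of Theorem 3.2.* We have $\sqrt N\varepsilon/n\le2/(n\wedge\sqrt N)$ and $\varepsilon^2\le1/K'\le C\operatorname{Var}\chi$. Lemmata D.1 and D.2 give
$$\operatorname{Var}\chi-\mathsf E(f-\chi)^2\le C\operatorname{Var}\chi\sum_{r\ge1}\psi^r,\qquad\psi=\frac{D^C(m+1)}{(n\wedge\sqrt N)\,\bar s}.$$
If $\psi\le1/2$, the sum is at most $2\psi$, and the theorem follows after enlarging the exponent of $D$. If $\psi>1/2$, the same enlargement makes the claimed lower bound negative, so it holds trivially. ∎
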